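# Learning the Best Decision in Hindsight in the Random Order Model

Claude

*Autonomous unpublished manuscript*

## Abstract

In the random order model of Garber, Korcia and Levy, a learner meets $T$ smooth losses in uniformly random order. Each loss may be non-convex, but their average is strongly convex, and the learner competes with its minimizer. We ask how accurately the learner can know this minimizer when the game ends.

Let $\kappa$ be the condition number. If the losses are drawn with replacement, gradient descent attains squared error $O(1/T)$ for every $\kappa$. We show that one pass in random order can be polynomially worse for every algorithm, even one with unlimited memory for its observations and polynomially many queries to each loss during its round. Once $\kappa\gtrsim\log^2T$, the optimal dimension-free error is $\min\{\kappa/T,\,T^{-2/3}\}$ up to logarithmic factors. It is attained by ignoring almost all of the data. For large constant $\kappa$ the comparison is reversed, and the optimal error is $T^{-1-\Theta(1/\sqrt\kappa)}$.

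## 1. Introduction

Garber, Korcia & Levy (2020) proposed the random order model as an intermediate between stochastic and adversarial online optimization. An adversary selects the losses, and a random permutation decides when each one arrives. They showed that Online Gradient Descent (OGD) has poly-logarithmic regret whenever the average loss is strongly convex, even if the individual losses are not convex. For general losses their bound is linear in the dimension.

Sherman, Koren & Mansour (2021) removed the dimension using algorithmic stability. Their analysis of plain gradient descent covers only the first $O(T/\kappa)$ rounds, and their linear-memory algorithm pays a factor $\kappa$ in regret. They avoid this factor with a second algorithm, which stores past losses and replays them.

Regret compares the learner with the best decision in hindsight, $\mathbf w^*$. In the stochastic model, low regret also gives an accurate estimate of the optimum, because each loss is independent of the point at which it is evaluated. In random order this independence is lost. We therefore ask: *after meeting every loss exactly once, how well can the learner know $\mathbf w^*$?*

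Existing results suggest that one shuffled pass should be at least as informative as $T$ independent draws. For smooth convex losses, gradient descent does essentially as well without replacement as with it (Nagaraj et al., 2019; Liu, 2026). One-pass methods can match the statistical accuracy of the empirical minimizer (Frostig et al., 2015). For the median, one shuffled pass even beats the sampling error (McGregor & Valiant, 2012). For non-convex summands, sharp rates for reshuffling are known after about $\kappa^2$ passes (Li, 2026).

The known negative results concern particular methods. Koren et al. (2022) show that one pass of stochastic gradient descent can fail to minimize a non-smooth empirical risk. Kim et al. (2025) show that non-convex summands can make incremental gradient descent blow up under a fixed order. The survey of Emmanouilidis (2026) stresses that all the shuffling lower bounds it collects are algorithm-specific.

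Our main contribution is a lower bound for all one-pass algorithms, with nearly matching upper bounds. For $\kappa=T^{1/3}$, every one-pass algorithm has worst-case error $\tilde\Omega(T^{-2/3})$, whereas $T$ draws with replacement from the same losses give $O(1/T)$. To our knowledge, this is the first algorithm-independent separation in which sampling without replacement is the weaker resource for smooth optimization. It also shows that the barrier at round $T/\kappa$ met by Sherman et al. is real. For $\log^2T\lesssim\kappa\le T^{1/3}$, the remaining rounds improve the worst-case error by at most a poly-logarithmic factor. For large constant $\kappa$, we show that the exponent of $T$ itself depends on $\kappa$.

The construction uses several known ideas: a chain of coupled coordinates (Nesterov, 2004), a random rotation (Woodworth & Srebro, 2016; Carmon et al., 2020), and gradients that record the sample in the iterate (Koren et al., 2022). The last is related to fingerprinting in adaptive data analysis (Hardt & Ullman, 2014). The new ingredient is a smooth mechanism that doubles this record at each link of the chain and prevents any algorithm from erasing it. The resulting non-convexity is cancelled by losses that have already gone by.

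## 2. Preliminaries

We write $[m]=\{1,\dots,m\}$ and $s_+=\max\{s,0\}$. Norms are Euclidean for vectors and spectral for matrices, and $\Pi_{\mathcal K}$ is the projection onto $\mathcal K$. A linear form is identified with its gradient vector. The symbols $c,C$ denote positive absolute constants that may change between occurrences.

A function is *$b$-smooth* if its gradient is $b$-Lipschitz. For functions with locally Lipschitz gradients, bounds on Hessians are meant almost everywhere.

We use one elementary fact about sampling without replacement.

**Fact 2.1.** *Draw $s$ of $n$ vectors without replacement. The mean squared deviation of their mean from the overall mean is at most $1/s$ times the average squared norm of the $n$ vectors. The mean of the other $n-s$ vectors deviates by $s/(n-s)$ times as much as the sample mean.*

## 3. Random Order Model

Let $\mathcal K\subset\mathbb R^d$ be convex and compact. The learner knows $\mathcal K$, $T$ and the parameters below.

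**Assumption 3.1** (Garber et al., 2020). *The $T$ losses are fixed in advance and arrive in uniformly random order. On $\mathcal K$, each is twice differentiable and $b$-smooth, with gradients of norm at most $G$. Their average $F$ is $\alpha$-strongly convex on $\mathcal K$.*

We put $\kappa=b/\alpha$ and $\mathbf w^*=\arg\min_{\mathcal K}F$.

**Definition 3.2** (one-pass algorithm). *In each round, a one-pass algorithm may query the current loss at adaptively chosen points of $\mathcal K$. Each query returns the value and all derivatives that exist at that point. After at most $Q$ queries in total, the algorithm outputs $\hat{\mathbf w}\in\mathcal K$. It may be randomized, remember all answers, and use unlimited computation.*

### 3.1. Main Results

Table 1 compares our results with the stochastic model, which includes uniform draws with replacement from the same $T$ losses.

*Table 1.* Optimal dimension-free value of $(\alpha/G)^2\,\mathbb E\|\hat{\mathbf w}-\mathbf w^*\|^2$. The random order rows concern one-pass algorithms with $2T\le Q\le T^{10}$. The notation $\tilde\Theta$ hides at most a factor $\log^4T$.

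| Model | Condition number | Error | Source |
|---|---|---|---|
| Stochastic | any | $\Theta(1/T)$ | classical |
| Random order | large constant | $T^{-1-\Theta(1/\sqrt\kappa)}$ | Theorems 3.3, 3.5 |
| Random order | $C\log^2T\le\kappa\le T^{1/3}$ | $\tilde\Theta(\kappa/T)$ | Theorems 3.3, 3.4 |
| Random order | $\kappa\ge T^{1/3}$ | $\tilde\Theta(T^{-2/3})$ | Theorems 3.3, 3.4 |

All three lower bounds follow from one theorem.

**Theorem 3.3.** *There are absolute constants $c,T_0>0$ with the following property. Let $T\ge T_0$, $T\le Q\le\exp(T^{1/5})$ and $40\le k\le\min\{c\sqrt\kappa,T^{1/5}\}$. For every sufficiently large $d$ there is a ball $\mathcal K\subset\mathbb R^d$ such that every one-pass algorithm has an instance of Assumption 3.1 on which, with probability at least $0.99$,*

$$\|\hat{\mathbf w}-\mathbf w^*\|^2\ \ge\ \frac{cG^2}{\alpha^2}\cdot\frac{Q^{-80/k}}{k^4}\cdot\min\Big\{\frac\kappa T,\ T^{-2/3}\Big\}.$$

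The choice $k=\ln Q$ gives the last two lower bounds in Table 1. The choice $k=c\sqrt\kappa$ gives the one for constant $\kappa$ and large $T$.

The matching algorithm for large $\kappa$ is OGD stopped early. Its analysis is standard, and the cutoff $T/\kappa$ comes from Sherman et al. (2021).

**Theorem 3.4.** *Let $T\ge8$ and $1\le m\le\max\{T^{2/3},T/(32\kappa)\}$. Run projected OGD for $m$ rounds with step sizes $\eta_t=4/(\alpha(t+1))$. Let $\bar{\mathbf w}$ be the average of $\mathbf w_1,\dots,\mathbf w_m$ with weights proportional to $t$. Under Assumption 3.1,*

$$\frac\alpha2\,\mathbb E\|\bar{\mathbf w}-\mathbf w^*\|^2\le\mathbb E[F(\bar{\mathbf w})-F(\mathbf w^*)]\le\frac{36G^2}{\alpha m}.$$

For small $\kappa$ the rest of the pass is useful. Algorithm 1 combines the control variate of Johnson & Zhang (2013) with a few accelerated steps (Nesterov, 2004; Lan, 2020). It stores $O(1)$ vectors and uses at most two gradients per round.

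**Algorithm 1.** Set $\vartheta=1/(46\sqrt\kappa)$, $m=\lceil T^{1-\vartheta}\rceil$, $J=\lceil\frac1{16}\ln T\rceil$, $M=\lceil\sqrt T\rceil$ and $\gamma=1/\sqrt{2\kappa}$.

1. Use the first $m$ rounds to compute $\bar{\mathbf w}$ as in Theorem 3.4.
2. Let $\hat{\mathbf g}$ be the average gradient at $\bar{\mathbf w}$ over rounds $m+1,\dots,T-JM$.
3. Split the last $JM$ rounds into blocks of length $M$, with average losses $\bar f_0,\dots,\bar f_{J-1}$. Starting from $\mathbf x_0=\mathbf z_0=\bar{\mathbf w}$, compute
$$\begin{aligned}
\mathbf p_j&=(\mathbf x_j+\gamma\mathbf z_j)/(1+\gamma),\\
\mathbf g_j&=\hat{\mathbf g}+\nabla\bar f_j(\mathbf p_j)-\nabla\bar f_j(\bar{\mathbf w}),\\
\mathbf z_{j+1}&=\Pi_{\mathcal K}\big((1-\gamma)\mathbf z_j+\gamma\mathbf p_j-\mathbf g_j/(\gamma b)\big),\\
\mathbf x_{j+1}&=(1-\gamma)\mathbf x_j+\gamma\mathbf z_{j+1}.
\end{aligned}$$
4. Output $\mathbf x_J$.

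**Theorem 3.5.** *Under Assumption 3.1, if $T^\vartheta\ge64\kappa$, then Algorithm 1 satisfies*

$$\mathbb E\|\mathbf x_J-\mathbf w^*\|^2\le\frac{CG^2}{\alpha^2}\,T^{-1-1/(46\sqrt\kappa)}.$$

### 3.2. Consequences and Scope

Apply Theorem 3.3 to the average of a learner's predictions. For $\kappa\ge C\log^2T$ and $Q\le T^{10}$, every one-pass learner then has an instance with

$$\mathbb E\sum_{t=1}^T\big(F(\mathbf w_t)-F(\mathbf w^*)\big)\ge\frac{cG^2}{\alpha\log^4T}\min\{\kappa,T^{1/3}\}.$$

In the stochastic model this sum equals the expected regret, and OGD makes it $O(G^2\log T/\alpha)$. In random order the two quantities differ, and we claim no lower bound on regret itself.

Theorem 3.3 has two limitations. First, its dimension is at least exponential in $T^{2/3}$. We do not know whether polynomial dimension suffices. Second, it does not cover algorithms that store a loss and query it in later rounds. It shows that some replay is necessary to recover the rate $1/T$, but not how much.

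## 4. Proofs: Main Ideas and Techniques

Complete proofs are in Appendix A.

### 4.1. Proof Sketch for the lower bound

We work in the unit ball. The minimizer of $F$ has non-zero coordinates $x_0,x_1,\dots,x_r$, which are coupled in a chain. Every gradient that reveals one of them mixes it with another direction. After a random rotation, an algorithm can effectively use only linear combinations of what it has received.

Loss $u$ reveals $x_0$ mixed with a private noise direction of length about $\sqrt n$. A query in the unit ball with a sizeable $x_0$ must therefore combine the noise directions of more than $n$ losses. From such a query, the current loss reads off a set $S$ of $n$ earlier losses, which we call a *tag*. It then reveals $x_1+\theta_1y_{1,S}$, where $y_{1,S}$ is a coordinate reserved for $S$. Reading the tag is a very sensitive operation, so smoothness forces $\theta_1$ to be polynomially small.

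Each later link reveals only directions $x_j+\theta_jy_{j,S}$ with tags already present, and $\theta_j$ doubles at every link. After $r=O(\log Q)$ links, the contamination is too large to be averaged away with the tags that $Q$ queries can produce. The signal meanwhile decays by a factor $1-1/k$ per link, which costs smoothness $O(k^2)$.

These links are not convex. We cancel their non-convexity using only the $n$ losses named in the tag, each with weight $T/n$. Sampling with replacement meets these losses again, but a single pass does not.

Smoothness requires $k^2T/n\lesssim\kappa$, and the gradient bound requires $k^2T/n\lesssim\sqrt n$. Since $G^2\asymp n$, the normalized error is $1/n$ up to factors involving $k$ and $Q^{1/k}$. The two requirements give the two terms of the minimum.

### 4.2. Proof Sketch for the upper bounds

After $m$ rounds, the average of the unseen losses differs from $F$ by a function that is $O(Gm/T)$-Lipschitz and $O(bm/T)$-smooth. The first bound makes this difference harmless until round $T^{2/3}$, and the second until round $T/\kappa$.

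For Algorithm 1, we compare the last phase with exact accelerated descent. Each step contracts the optimization error by $1-\Theta(1/\sqrt\kappa)$ and may multiply the sampling error by a constant. We can afford a small multiple of $\log T$ steps, which gains a factor $T^{-\Theta(1/\sqrt\kappa)}$.

## A. Analysis

### A.1. Parameters and Subspaces

Sections A.1–A.6 prove Theorem 3.3. In these sections, $u,v\in[T]$ label the losses before shuffling, and $T$ exceeds a sufficiently large absolute constant. Set

$$n=\big\lceil\max\{C_1k^2T/\kappa,\ (k^2T)^{2/3}\}\big\rceil,\qquad\sigma=300\sqrt n,\qquad N=\binom Tn .$$

The absolute constant $C_1$ is chosen in Section A.6. We then take $c$ in the theorem small enough that $\sigma^2\le T$. The constants in Lemmas A.1–A.6 do not depend on $C_1$.

Let $\theta_j=2^{j-1}Q^{-11}$, and let $r$ be the first index with $\theta_r\ge2Q$. Put $\lambda=1-1/k$ and $\zeta=Q^{-17}$. We have $\theta_r<4Q$, $r-1\le20\ln Q$ and $N\ge2^n\ge Q^{40}$. Hence

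$$\lambda^{r-1}\ge Q^{-40/k}\ge1/Q,\qquad\theta_r/\sqrt N\le\zeta.\tag{1}$$

A *tag* is an $n$-element subset of $[T]$. Our space $\mathbb R^{d_0}$ has orthonormal coordinates $x_0,\dots,x_r$, coordinates $z_v$ for $v\in[T]$, and coordinates $y_{j,S}$ for $j\in[r]$ and tags $S$. Define the linear forms

$$a_v=x_0+\sigma z_v,\qquad a_{j,S}=x_j+\theta_jy_{j,S}.$$

For $I\subseteq[T]$ and a family $\mathcal S$ of tags, let $V(I,\mathcal S)$ be the span of the $a_v$ with $v\in I$ and the $a_{j,S}$ with $j\in[r]$, $S\in\mathcal S$. On this subspace, $z_v=0$ for $v\notin I$, $y_{j,S}=0$ for $S\notin\mathcal S$, and

$$\sum_vz_v=\sigma x_0,\qquad\sum_Sy_{j,S}=\theta_jx_j.\tag{2}$$

A function $g$ *factors through* a subspace $V$ near $\mathbf w_0\in V$ if $g=g\circ\Pi_V$ on a ball around $\mathbf w_0$. This property survives enlarging $V$. It also holds for any function of finitely many functions that have it.

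Fix an infinitely differentiable non-decreasing function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$.

### A.2. Measuring a Coordinate without Revealing It

Let $\ell=(\ell_i)_{i\in[M]}$ be linear forms $\ell_i=X+Y_i$, and let $\nu,\tau>0$. Assume that for all $\mathbf c\in\mathbb R^M$,

$$\Big\|\sum_ic_i\ell_i\Big\|^2\le2|\mathbf c|^2,\qquad\text{where }|\mathbf c|^2:=\Big(\sum_ic_i\Big)^2+\nu\sum_ic_i^2.\tag{3}$$

For $s>0$, let $h_s(\mathbf w)$ be the unique solution $h$ of

$$\nu(h-s)=\sum_i(\ell_i(\mathbf w)-h)_+.\tag{4}$$

This is a variant of the sparsemax threshold (Martins & Astudillo, 2016). It is at least $s$ and is non-decreasing in $s$. Define the *meter* $P[\ell]$ and the mean threshold $\bar h$ by

$$P[\ell]=\frac1\tau\int_\tau^{2\tau}(h_s-s)\,ds\ge0,\qquad\bar h=P[\ell]+\frac{3\tau}2\in[h_\tau,h_{2\tau}].$$

Let $\rho(t)=\int_1^2(t-s)_+\,ds$. Thus $\rho(t)=0$ for $t\le1$, and $\rho(t)=t-3/2$ for $t\ge2$.

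**Lemma A.1.** *The meter $P=P[\ell]$ has the following properties.*

*(a) It is $\sqrt2$-Lipschitz and $(4/\tau)$-smooth. It vanishes wherever all $\ell_i\le\tau$.*

*(b) If all $\ell_i(\mathbf w)$ equal $t$, then $P(\mathbf w)=\frac M{M+\nu}\tau\rho(t/\tau)$. Moreover, $\nabla P(\mathbf w)$ equals $\frac1M\sum_i\ell_i$ times a number in $[0,1]$.*

*(c) Suppose that $\frac1\nu\sum_iY_i(\mathbf w_0)>X(\mathbf w_0)-\tau$. Then $X(\mathbf w_0)<\bar h(\mathbf w_0)$. Near $\mathbf w_0$, the meter is a function of only those $\ell_i$ with $Y_i(\mathbf w_0)\ne0$.*

*Proof.* Consider

$$\Lambda_s(\mathbf w)=\max_{\mathbf c\ge0}\Big\{\sum_ic_i(\ell_i(\mathbf w)-s)-\tfrac12|\mathbf c|^2\Big\}.$$

By the optimality conditions, the maximizer is $c_i=(\ell_i-h_s)_+/\nu$, and $\sum_ic_i=h_s-s$. Hence $\nabla\Lambda_s=\sum_ic_i\ell_i$ and $\partial_s\Lambda_s=-(h_s-s)$. It follows that $P=(\Lambda_\tau-\Lambda_{2\tau})/\tau$.

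Let $\mathbf c,\mathbf c'$ be the maximizers at $\mathbf w,\mathbf w'$. Adding their variational inequalities and using (3) gives

$$|\mathbf c-\mathbf c'|^2\le\sum_i(c_i-c_i')\,\ell_i(\mathbf w-\mathbf w')\le\sqrt2\,|\mathbf c-\mathbf c'|\,\|\mathbf w-\mathbf w'\|.$$

Thus $h_s$ is $\sqrt2$-Lipschitz and $\Lambda_s$ is $2$-smooth. If all $\ell_i\le\tau$, then $h_s=s$ for $s\ge\tau$. This proves (a).

In (b), every $c_i$ equals $(t-s)_+/(M+\nu)$, which gives both claims.

For (c), suppose that $X\ge h_\tau$ at $\mathbf w_0$. Then (4) gives

$$\nu(h_\tau-\tau)\ge\sum_iY_i>\nu(X-\tau)\ge\nu(h_\tau-\tau),$$

a contradiction. So $X<h_\tau\le\bar h$ at $\mathbf w_0$. If $Y_i(\mathbf w_0)=0$, continuity gives $\ell_i<h_\tau\le h_s$ near $\mathbf w_0$ for all $s\ge\tau$. These terms can therefore be deleted from (4). □

### A.3. The Chain

A meter gives no information about a coordinate that is close to zero. The next lemma reads such a coordinate using the tags of a neighbouring level. By *level $j$* we mean the coordinates $x_j$ and $y_{j,\cdot}$.

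**Lemma A.2.** *Let $i,j\in[r]$ with $|i-j|=1$, and let $\tau>0$. There is a function $R=R_{j|i}$ of levels $i$ and $j$ with the following properties.*

*(a) It is $C$-Lipschitz and $(C/\tau)$-smooth. At $\mathbf y=0$, we have $\|\nabla_{\mathbf y}R\|\le C\zeta$.*

*(b) At $\mathbf y=0$, we have $R=x_j$ if $\max\{|x_i|,|x_j|\}\ge3.5\tau$, and $|R|\le9\tau$ otherwise.*

*(c) It vanishes wherever all $|a_{i,S}|$ and $|a_{j,S}|$ are at most $\tau/2$.*

*(d) It factors through each $V(I,\mathcal S)$ near every point of that subspace.*

*Proof.* We use three families indexed by tags, together with their negatives:

- $\ell^1_S=a_{j,S}$, with $\nu=\theta_j^2$;
- $\ell^2_S=a_{i,S}$, with $\nu=\theta_i^2$;
- $\ell^3_S=a_{i,S}+a_{j,S}/20$, with $\nu=\theta_i^2$.

In each case $X$ is the part involving $\mathbf x$, and $Y_S$ is the part involving $\mathbf y$. Condition (3) holds because $\theta_j\le2\theta_i$. Also $\nu\le N$ by (1). Put

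$$A[\ell]=\frac{1+\nu/N}\tau\big(P[\ell]+P[-\ell]\big),\qquad B[\ell]=\frac{1+\nu/N}\tau\big(P[\ell]-P[-\ell]\big).$$

Fix odd, non-decreasing, infinitely differentiable functions $\phi$ and $\operatorname{clip}$. We require $\phi(p)=p+3/2$ for $p\ge1/2$, $\operatorname{clip}(p)=p$ for $|p|\le4$, and $\operatorname{clip}(p)=5$ for $p\ge6$. Define

$$R'=\phi(B[\ell^1]),\qquad R''=20\big(B[\ell^3]-B[\ell^2]\big),$$

$$R=\tau\Big(R'+\chi\big(2-A[\ell^1]\big)\operatorname{clip}(R''-R')\Big).$$

Thus $R/\tau$ is a fixed function of $A[\ell^1],B[\ell^1],B[\ell^2],B[\ell^3]$. That function has bounded first and second derivatives and vanishes at the origin. Lemma A.1(a) therefore gives (c) and the first part of (a). The $\mathbf y$-part of $\frac1N\sum_S\ell_S$ has norm at most $2\theta_r/\sqrt N$ for each family. Lemma A.1(b) and (1) give the rest of (a).

For (b), write $s=x_i/\tau$ and $t=x_j/\tau$. At $\mathbf y=0$ we have $A=\rho(|X|/\tau)$ and $B=\operatorname{sign}(X)\rho(|X|/\tau)$. Hence $R'=t$ if $|t|\ge2$, and $|R'|\le2$ otherwise. The factor $\chi(2-A[\ell^1])$ equals $1$ for $|t|\le2$ and $0$ for $|t|\ge3.5$. There are three cases.

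- If $|t|\ge3.5$, then $R=\tau R'=x_j$.
- If $|t|<3.5\le|s|$, then $R''=t$. Either $R'=t$ too, or the factor $\chi$ equals $1$ and $|R''-R'|\le4$. In both situations $R=x_j$.
- If $|s|,|t|<3.5$, then $|R|\le(3.5+5)\tau$.

For (d), let $\mathbf w_0\in V=V(I,\mathcal S)$. By (2), the families $\pm\ell^1$ and $\pm\ell^2$ satisfy $\frac1\nu\sum_SY_S=X$ at $\mathbf w_0$. Only tags in $\mathcal S$ can have $Y_S(\mathbf w_0)\ne0$. By Lemma A.1(c), these four meters factor through $V$ near $\mathbf w_0$, and

$$|x_j|<\tau\big(A[\ell^1]+3/2\big)\quad\text{at }\mathbf w_0.$$

If $A[\ell^1](\mathbf w_0)>2$, then $R=\tau R'$ nearby and we are done. Otherwise $|x_j|<3.5\tau$. For $\pm\ell^3$, equation (2) then gives

$$\Big|\frac1\nu\sum_SY_S-X\Big|=\frac1{20}\Big|\frac{\theta_j^2}{\theta_i^2}-1\Big|\,|x_j|\le\frac3{20}|x_j|<\tau.$$

So Lemma A.1(c) applies to the last two meters as well. □

Let $\epsilon\in(0,1/4]$ be an absolute constant, to be fixed in Lemma A.5. Put

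$$p_j=\epsilon(\lambda^j-\lambda^r)\quad(0\le j\le r),\qquad\tau_j=\frac{\epsilon\lambda^{j-1}}{21k^2}\quad(1\le j<r).$$

Then $p_j/\tau_j\le21k^2$ and $\sum_jp_j\le k$. By (1), $\tau_j\ge Q^{-2}$. Define the convex functions

$$\psi_j(t)=p_j\int_0^t\chi(s/\tau_j-20)\,ds.$$

Using $\tau=\tau_j$ in the $j$th term, set

$$H(\mathbf x,\mathbf y)=\sum_{j=1}^{r-1}\psi_j\big(R_{j|j+1}-R_{j+1|j}\big),\qquad H_0(\mathbf x)=\sum_{j=1}^{r-1}\psi_j(x_j-x_{j+1}).$$

The function $H_0$ is convex.

**Lemma A.3.** *The function $H$ is $Ck^2$-smooth, $H(\mathbf x,0)=H_0(\mathbf x)$, and $\|\nabla_{\mathbf y}H(\mathbf x,0)\|\le Ck\zeta$. Moreover, $H$ factors through each $V(I,\mathcal S)$ near every point of that subspace.*

*Proof.* We have $|\psi_j'|\le p_j$ and $|\psi_j''|\le Cp_j/\tau_j$. By Lemma A.2(a), each term is $Ck^2$-smooth. Terms whose indices have the same parity involve disjoint coordinates, so the sum is also $Ck^2$-smooth.

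At $\mathbf y=0$, Lemma A.2(b) shows that the arguments of $\psi_j$ in $H$ and $H_0$ are either equal or both below $20\tau_j$. In the latter case both terms vanish. The gradient bound follows from Lemma A.2(a) and $\sum_jp_j\le k$. The last claim follows from Lemma A.2(d). □

### A.4. Creating Tags

Let $P_0$ be the meter of $(a_v)_{v\in[T]}$, with $X=x_0$, $\nu=\sigma^2$ and $\tau=\tau_0:=1/100$. In this section $h_s$ and $\bar h$ denote its thresholds. Put

$$\Gamma=\chi(P_0/\tau_0-2),\qquad e_v=(T+1)^2(a_v-\bar h).$$

For $i\in[T+1]$, define

$$L_i=\{v:e_v>i\},\qquad\omega_i=\prod_{v\in[T]}\chi\big(4|e_v-i|-1\big),\qquad\pi_i=\frac{\omega_i}{\sum_{i'}\omega_{i'}}.$$

Each $e_v$ is at distance less than $1/2$ from at most one integer. There are $T+1$ indices $i$, so some $\omega_i$ equals $1$. The denominator is therefore at least $1$.

Let $S_{i,u}$ consist of the $n$ smallest elements of $L_i\setminus\{u\}$. If there are fewer than $n$ elements, set $S_{i,u}=[n]$. Define

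$$K_u=\Gamma\sum_i\pi_i\,a_{1,S_{i,u}}=\Gamma x_1+\theta_1E_u,\qquad E_u=\Gamma\sum_i\pi_i\,y_{1,S_{i,u}}.$$

**Lemma A.4.** *(a) On the ball of radius $2$, the first and second derivatives of $\Gamma x_1$ are bounded by $C$, and those of $E_u$ by $CT^{10}$.*

*(b) Let $\mathbf w_0\in V(I,\mathcal S)$ with $\|\mathbf w_0\|\le1$. One can add at most $T+1$ tags contained in $I\setminus\{u\}$ to $\mathcal S$, obtaining $\mathcal S'$, so that $K_u$ factors through $V(I,\mathcal S')$ near $\mathbf w_0$.*

*Proof.* Near any point, either $L_i$ is constant or $\pi_i$ vanishes identically. We may therefore treat the tags as constant when differentiating.

Lemma A.1(a) gives the bound for $\Gamma x_1$. It also gives $\|\nabla e_v\|\le CT^{5/2}$ and $\|\nabla^2e_v\|\le CT^2$. The first and second derivatives of $\omega_i$ are thus bounded by $CT^{7/2}$ and $CT^7$. Those of $\pi_i$ are bounded by $CT^{9/2}$ and $CT^9$. Summing over $i$ proves (a).

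For (b), equation (2) and Lemma A.1(c) show that $P_0$ factors through $V(I,\mathcal S)$ near $\mathbf w_0$, and that $x_0<\bar h$ at $\mathbf w_0$. For $v\notin I$ we therefore have $e_v<0$ nearby. Such an index contributes a factor $1$ to every $\omega_i$ and lies in no $L_i$. Hence $\Gamma$ and all $\pi_i$ factor through $V(I,\mathcal S)$, and $L_i\subseteq I$.

If $P_0(\mathbf w_0)<2\tau_0$, then $K_u$ vanishes nearby. Otherwise $h_{2\tau_0}\ge\bar h\ge3\tau_0$ at $\mathbf w_0$, and (4) gives

$$\sum_v(a_v-\bar h)_+\ge\sum_v(a_v-h_{2\tau_0})_+\ge\sigma^2\tau_0.$$

Indices outside $L_i$ contribute at most $1$ in total to the left side. Each $v\in L_i$ contributes at most $\sigma z_v$. By Cauchy–Schwarz, $\sigma\sqrt{|L_i|}\ge\sigma^2\tau_0-1$, so $|L_i|\ge4n$. Thus every $S_{i,u}(\mathbf w_0)$ is contained in $I\setminus\{u\}$. Adding these tags proves (b). □

### A.5. The Losses

Define

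$$\mu_S=\sum_{j=1}^r\Big(|y_{j,S}|-\frac\zeta{2\sqrt{rN}}\Big)_+^2,\qquad\mu=\sum_S\mu_S,\qquad\mu^u=\sum_{S\ni u}\mu_S.$$

Then $\sqrt\mu\le\|\mathbf y\|\le\sqrt\mu+\zeta/2$ and $\sum_u\mu^u=n\mu$. Let

$$W_u=\chi\Big(\frac\mu{\zeta^2}-1\Big)\Big(1-\frac Tn\cdot\frac{\mu^u}\mu\Big),$$

with $W_u=0$ wherever $\mu\le\zeta^2$. Note that $\sum_uW_u=0$ identically. The losses are $f_u=\frac12\|\mathbf w\|^2+g_u$, where

$$g_u=-\tfrac14a_u-p_0K_u+H_0+W_u\,(H-H_0).\tag{5}$$

Let $\mathbf w^\circ$ be the point with

$$x_0^\circ=\frac14,\qquad z_v^\circ=\frac\sigma{4T},\qquad x_j^\circ=\frac{\epsilon\lambda^{j-1}}k\quad(j\in[r]),\qquad\mathbf y^\circ=0.$$

Its norm is at most $1/2$.

**Lemma A.5.** *For a suitable absolute constant $\epsilon$, the following hold on the ball of radius $2$. Each $g_u$ is $(Ck^2T/n)$-smooth and has gradients of norm at most $C\sqrt n$. The average $F$ of the $f_u$ is $\frac12$-strongly convex, and $\|\nabla F(\mathbf w^\circ)\|\le\theta_1$.*

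*Proof.* Put $D=H-H_0$. Where $\mu\ge\zeta^2$ we have $\|\mathbf y\|+\zeta\le3\sqrt\mu$. Lemma A.3 then gives

$$|D|\le Ck^2\mu,\qquad\|\nabla D\|\le Ck^2\sqrt\mu,\qquad\|\nabla^2D\|\le Ck^2.$$

Both $\mu$ and $\mu^u$ have gradients bounded by $2\sqrt\mu$ and Hessians bounded by $2$. Also $\mu^u\le\mu$, and the cutoff in $W_u$ varies only where $\zeta^2\le\mu\le2\zeta^2$. Therefore

$$|W_u|\le\frac Tn,\qquad\|\nabla W_u\|\le\frac{CT}{n\sqrt\mu},\qquad\|\nabla^2W_u\|\le\frac{CT}{n\mu}.$$

By the product rule, the gradient and Hessian of $W_uD$ are bounded by $Ck^2T/n$. The same bound holds for $H_0$, since $\nabla H_0(0)=0$, and for $p_0K_u$ by Lemma A.4(a). Finally, $\|a_u\|\le C\sqrt n$ and $k^2T/n\le\sqrt n$. This proves the claims about $g_u$.

The terms $W_uD$ cancel in the average, so

$$F=\tfrac12\|\mathbf w\|^2-\frac1{4T}\sum_ua_u+H_0-p_0\Gamma x_1-\frac{p_0\theta_1}T\sum_uE_u.\tag{6}$$

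Choose $\epsilon$ so that $\epsilon\Gamma x_1$ is $\frac14$-smooth. The last term of (6) is also $\frac14$-smooth, because $CT^{10}\theta_1\le C/Q$. Since $H_0$ is convex and $p_0\le\epsilon$, the function $F$ is $\frac12$-strongly convex.

At $\mathbf w^\circ$, all $a_v$ have the same value, which is at least $1/4$. Lemma A.1(b) and $\sigma^2\le T$ give $P_0(\mathbf w^\circ)>3\tau_0$. Hence $\Gamma=1$ nearby.

Moreover, $x_j^\circ-x_{j+1}^\circ=21\tau_j$, so $\psi_j'$ takes the value $p_j$ there. Since $x_j^\circ=p_{j-1}-p_j$ and $p_r=0$, the first four terms of (6) have total gradient zero at $\mathbf w^\circ$. As $\mathbf y^\circ=0$, each $\nabla E_u(\mathbf w^\circ)$ is a convex combination of unit vectors. The last claim follows. □

The next lemma is where the single pass matters. Its hypothesis is that the current loss is named in no tag.

**Lemma A.6.** *Let $u\in I$ and $|\mathcal S|\le2Q^2$, and suppose that no tag in $\mathcal S$ contains $u$. Let $\mathbf w_0\in V(I,\mathcal S)$ with $\|\mathbf w_0\|\le1$. Then $g_u$ factors through $V(I,\mathcal S')$ near $\mathbf w_0$, where $\mathcal S'$ is given by Lemma A.4(b).*

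*Proof.* The first two terms of (5) factor as required, by $u\in I$ and Lemma A.4(b). Since no tag in $\mathcal S$ contains $u$, we have $\mu^u=0$ near $\mathbf w_0$.

If $\mu(\mathbf w_0)>2\zeta^2$, then $W_u=1$ nearby. The last two terms of (5) sum to $H$, and Lemma A.3 applies.

Otherwise $\|\mathbf y\|\le2\zeta$ at $\mathbf w_0$. By (2), for every $j\in[r]$,

$$|x_j|\le\sqrt{|\mathcal S|}\,\|\mathbf y\|/\theta_1\le3Q^{-5},\qquad|a_{j,S}|\le4Q^{-5}.$$

All $\tau_j$ are at least $Q^{-2}$. By Lemma A.2(c), both $H$ and $H_0$ therefore vanish near $\mathbf w_0$. □

### A.6. Proof of Theorem 3.3

**A uniform radius.** There are finitely many triples $(I,\mathcal S,u)$, and the unit ball of each $V(I,\mathcal S)$ is compact. Take finite subcovers of the neighbourhoods in Lemma A.6. This gives one radius $\delta>0$ and a measurable choice of $\mathcal S'$ such that

$$g_u=g_u\circ\Pi_{V(I,\mathcal S')}\quad\text{within distance }2\delta\text{ of }\mathbf w_0.\tag{7}$$

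Here $\mathcal S'$ still adds at most $T+1$ subsets of $I\setminus\{u\}$. We may assume $\delta\le\theta_1$.

Convolve all $g_u$ with one infinitely differentiable probability density, supported in a sufficiently small ball of radius less than $\delta$. The losses become infinitely differentiable, and (7) remains true within distance $\delta$. The bounds of Lemma A.5 remain true on the unit ball, except that now $\|\nabla F(\mathbf w^\circ)\|\le2\theta_1$. By strong convexity, the minimizer $\mathbf w^*$ of $F$ on the unit ball satisfies $\|\mathbf w^*-\mathbf w^\circ\|\le4\theta_1$. In particular it is an interior point.

**Rotation.** Let $\mathbf U\in\mathbb R^{d\times d_0}$ be uniformly random with orthonormal columns. On the unit ball of $\mathbb R^d$, use the losses

$$f_u^{\mathbf U}(\mathbf v)=\tfrac12\|\mathbf v\|^2+g_u(\mathbf U^\top\mathbf v).$$

They are $(Ck^2T/n)$-smooth, with gradients bounded by $C\sqrt n$. Their average is $\frac12$-strongly convex, with minimizer $\mathbf U\mathbf w^*$. Choose $C_1$ so that the smoothness is at most $\kappa/2$.

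**Simulation.** Fix the order and the algorithm's random bits. Start with $I=\mathcal S=\emptyset$, and write $V=V(I,\mathcal S)$ for the current subspace. When loss $u$ arrives, add $u$ to $I$. Answer a query $\mathbf v$ as follows.

1. Compute $\mathbf w_0=\Pi_V\mathbf U^\top\mathbf v$.
2. Replace $\mathcal S$ by the family $\mathcal S'$ in (7), and update $V$.
3. Return the value and derivatives at $\mathbf v$ of $\frac12\|\cdot\|^2+g_u(\Pi_V\mathbf U^\top\cdot)$.

The hypotheses of Lemma A.6 always hold. There are at most $Q(T+1)\le2Q^2$ tags. Each tag consists of losses that arrived strictly before the round in which it was created, so no tag contains the current loss.

The simulation uses $\mathbf U$ only through its restriction to $V$. Each enlargement of $V$ is determined by what has already been revealed. By induction, conditionally on this information, the restriction of $\mathbf U$ to $V^\perp$ is a uniformly random isometry into $(\mathbf UV)^\perp$. Hence every query $\mathbf v$, and also the output, satisfies

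$$\mathbb E\|\Pi_{V^\perp}\mathbf U^\top\mathbf v\|^2\le\frac{d_0}{d-d_0},$$

where $V$ is the subspace at the moment that point is chosen.

For large $d$, Markov's inequality and a union bound show that all these $Q+1$ norms are below $\delta$ with probability at least $0.99$. On this event, (7) shows that every simulated answer is correct. The simulated and true runs then coincide, and the output $\hat{\mathbf v}$ has $\mathbf U^\top\hat{\mathbf v}$ within $\delta$ of the final $V$.

**The error.** By (2), the form $x_r-\theta_r^{-1}\sum_{S\in\mathcal S}y_{r,S}$ vanishes on $V$. Its squared norm is at most $1+2Q^2/\theta_r^2\le3/2$. Its value at $\mathbf w^\circ$ is

$$x_r^\circ\ge\epsilon Q^{-40/k}/k\ge Q^{-2}.$$

Therefore

$$\|\hat{\mathbf v}-\mathbf U\mathbf w^*\|\ge\|\mathbf U^\top\hat{\mathbf v}-\mathbf w^*\|\ge\sqrt{2/3}\,x_r^\circ-5\theta_1\ge\frac{\epsilon Q^{-40/k}}{2k}.$$

This holds with probability at least $0.99$ over $\mathbf U$, for each order and each choice of random bits. By averaging, some fixed $\mathbf U$ gives the same probability over the order and the random bits.

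**Scaling.** Replace each loss $f$ by $2\alpha\varrho^2f(\cdot/\varrho)$ on the ball of radius $\varrho=G/(2\alpha C\sqrt n)$. These losses satisfy Assumption 3.1 with parameters $\alpha,b,G$. The squared error is at least

$$\frac{cG^2}{\alpha^2}\cdot\frac{Q^{-80/k}}{nk^2}.$$

Since $n\le Ck^2\max\{T/\kappa,T^{2/3}\}$, the theorem follows. □

### A.7. Proof of Theorem 3.4

From now on, $f_t$ denotes the loss in round $t$. Let $F_t$ be the average of the losses remaining after round $t$. Then $F_0=F$, and for $1\le t\le m\le T/2$,

$$F_t-F=\frac t{T-t}\Big(F-\frac1t\sum_{s\le t}f_s\Big).$$

This difference is $(4Gm/T)$-Lipschitz and $(4bm/T)$-smooth. By Fact 2.1,

$$\mathbb E\|\nabla(F_t-F)(\mathbf w^*)\|^2\le4G^2m/T^2.\tag{8}$$

If $m\le T^{2/3}$, put $\beta_t=4Gm/T$. Otherwise $m\le T/(32\kappa)$, and we put $\beta_t=\|\nabla(F_t-F)(\mathbf w^*)\|$. In both cases, for all $\mathbf w\in\mathcal K$,

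$$\|\nabla(F_t-F)(\mathbf w)\|\le\beta_t+\frac\alpha8\|\mathbf w-\mathbf w^*\|,\qquad\mathbb E\beta_t^2\le\frac{16G^2}m.$$

Write $d_t=\|\mathbf w_t-\mathbf w^*\|$. Strong convexity and $\beta_{t-1}d_t\le\frac\alpha8d_t^2+\frac2\alpha\beta_{t-1}^2$ give

$$F(\mathbf w_t)-F(\mathbf w^*)\le\langle\nabla F_{t-1}(\mathbf w_t),\mathbf w_t-\mathbf w^*\rangle-\frac\alpha4d_t^2+\frac2\alpha\beta_{t-1}^2.$$

The conditional mean of $\nabla f_t(\mathbf w_t)$ is $\nabla F_{t-1}(\mathbf w_t)$. Also, since projection is non-expansive,

$$\langle\nabla f_t(\mathbf w_t),\mathbf w_t-\mathbf w^*\rangle\le\frac{d_t^2-d_{t+1}^2}{2\eta_t}+\frac{\eta_tG^2}2.$$

Combining these facts,

$$\mathbb E[F(\mathbf w_t)-F(\mathbf w^*)]\le\frac\alpha8\,\mathbb E\big[(t-1)d_t^2-(t+1)d_{t+1}^2\big]+\frac{2G^2}{\alpha(t+1)}+\frac{32G^2}{\alpha m}.$$

As in Lacoste-Julien et al. (2012), multiply by $t$ and sum, so that the distance terms telescope. Dividing by $m(m+1)/2$ and using convexity of $F$ gives the bound $36G^2/(\alpha m)$. □

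### A.8. Proof of Theorem 3.5

The hypothesis implies $m\le T/(32\kappa)$ and $m+JM\le T/2$. Let $\Phi=F_m$. Then $\Phi-F$ is $(\alpha/8)$-smooth, so $\Phi$ is $(\alpha/2)$-strongly convex. It is also $b$-smooth. Let $\mathbf w_\Phi$ be its minimizer on $\mathcal K$, and put

$$\beta=\|\nabla(\Phi-F)(\mathbf w^*)\|,\qquad\Delta=\Phi(\bar{\mathbf w})-\Phi(\mathbf w_\Phi).$$

**The first phase.** By optimality of $\mathbf w^*$ for $F$, every $\mathbf w\in\mathcal K$ satisfies

$$\Phi(\mathbf w)\ge\Phi(\mathbf w^*)-\beta\|\mathbf w-\mathbf w^*\|+\frac\alpha4\|\mathbf w-\mathbf w^*\|^2.$$

Hence $\|\mathbf w_\Phi-\mathbf w^*\|\le4\beta/\alpha$ and $\Phi(\mathbf w^*)-\Phi(\mathbf w_\Phi)\le\beta^2/\alpha$. In addition,

$$\Phi(\bar{\mathbf w})-\Phi(\mathbf w^*)\le F(\bar{\mathbf w})-F(\mathbf w^*)+\beta\|\bar{\mathbf w}-\mathbf w^*\|+\frac\alpha{16}\|\bar{\mathbf w}-\mathbf w^*\|^2.$$

Theorem 3.4 and (8) now give

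$$\mathbb E\|\mathbf w_\Phi-\mathbf w^*\|^2\le\frac{CG^2m}{\alpha^2T^2},\qquad\mathbb E\Delta\le\frac{CG^2}{\alpha m}.\tag{9}$$

**The exact iteration.** Let $\tilde{\mathbf x}_j,\tilde{\mathbf z}_j,\tilde{\mathbf p}_j$ follow Step 3 with $\nabla\Phi(\tilde{\mathbf p}_j)$ in place of $\mathbf g_j$. We recall the standard analysis.

Let $l$ be the linearization of $\Phi$ at $\tilde{\mathbf p}_j$, and put $\mathbf q=(1-\gamma)\tilde{\mathbf z}_j+\gamma\tilde{\mathbf p}_j$. Then $\tilde{\mathbf x}_{j+1}-\tilde{\mathbf p}_j=\gamma(\tilde{\mathbf z}_{j+1}-\mathbf q)$. The point $\tilde{\mathbf z}_{j+1}$ minimizes $\gamma l+\frac\alpha4\|\cdot-\mathbf q\|^2$ on $\mathcal K$. Since $b\gamma^2=\alpha/2$,

$$\begin{aligned}
\Phi(\tilde{\mathbf x}_{j+1})-(1-\gamma)\Phi(\tilde{\mathbf x}_j)
&\le\gamma l(\tilde{\mathbf z}_{j+1})+\frac\alpha4\|\tilde{\mathbf z}_{j+1}-\mathbf q\|^2\\
&\le\gamma l(\mathbf w_\Phi)+\frac\alpha4\|\mathbf w_\Phi-\mathbf q\|^2-\frac\alpha4\|\mathbf w_\Phi-\tilde{\mathbf z}_{j+1}\|^2.
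\end{aligned}$$

Now use convexity of the squared norm and $l(\mathbf w_\Phi)+\frac\alpha4\|\mathbf w_\Phi-\tilde{\mathbf p}_j\|^2\le\Phi(\mathbf w_\Phi)$. Induction gives

$$\Phi(\tilde{\mathbf x}_j)-\Phi(\mathbf w_\Phi)+\frac\alpha4\|\tilde{\mathbf z}_j-\mathbf w_\Phi\|^2\le2(1-\gamma)^j\Delta.$$

Since $e^{-\gamma J}\le T^{-2\vartheta}$, we obtain

$$\|\tilde{\mathbf x}_J-\mathbf w_\Phi\|^2\le\frac{8\Delta}\alpha\,T^{-2\vartheta},\qquad\|\tilde{\mathbf p}_j-\bar{\mathbf w}\|^2\le\frac{32\Delta}\alpha.\tag{10}$$

**The sampling error.** Define

$$\varepsilon_j=\big\|\hat{\mathbf g}+\nabla\bar f_j(\tilde{\mathbf p}_j)-\nabla\bar f_j(\bar{\mathbf w})-\nabla\Phi(\tilde{\mathbf p}_j)\big\|.$$

The exact iterates are determined by the first $m$ rounds. Conditionally on those rounds, Fact 2.1 applies both to $\hat{\mathbf g}$ and to the gradient differences in block $j$. Using (9), (10) and $b\ge\alpha$,

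$$\frac{\mathbb E\varepsilon_j^2}{b^2}\le\frac{CG^2}{\alpha^2}\Big(\frac{JM}{T^2}+\frac1{mM}\Big)\le\frac{CG^2}{\alpha^2}\,T^{-3/2+\vartheta}\ln T.$$

Put $\delta_j=\|\mathbf x_j-\tilde{\mathbf x}_j\|+\gamma\|\mathbf z_j-\tilde{\mathbf z}_j\|$. Then $\|\mathbf p_j-\tilde{\mathbf p}_j\|\le\delta_j$, and smoothness gives $\|\mathbf g_j-\nabla\Phi(\tilde{\mathbf p}_j)\|\le b\delta_j+\varepsilon_j$. Since projection is non-expansive,

$$\gamma\|\mathbf z_{j+1}-\tilde{\mathbf z}_{j+1}\|\le3\delta_j+\varepsilon_j/b,\qquad\delta_{j+1}\le7\delta_j+2\varepsilon_j/b.$$

We have $\delta_0=0$ and $49^J\le49T^{1/4}$. Minkowski's inequality therefore gives

$$\mathbb E\delta_J^2\le\frac{CG^2}{\alpha^2}\,T^{-5/4+\vartheta}\ln T.$$

Together with (9) and (10), this yields

$$\mathbb E\|\mathbf x_J-\mathbf w^*\|^2\le\frac{CG^2}{\alpha^2}\Big(\frac m{T^2}+\frac{T^{-2\vartheta}}m+T^{-5/4+\vartheta}\ln T\Big)\le\frac{CG^2}{\alpha^2}\,T^{-1-\vartheta},$$

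where the last step uses $m=\lceil T^{1-\vartheta}\rceil$ and $\vartheta\le1/46$. □
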